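\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}

\begin{document}

\title{On the priors for which the formal Edgeworth expansion of the posterior is valid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formal Edgeworth expansion of a posterior distribution is known to be valid when the prior is smooth. We ask what validity, or the order of a single posterior cumulant, implies about the prior. We answer this for regular one-parameter models, without assuming that the prior has a density. Suppose that the posterior mean and variance have their usual orders at one parameter value, and let $0<s\le k$. Then the expansion of order $k$ has error $O(n^{-s/2})$, uniformly over nearby true values, if and only if the one invariant cumulant $\kappa_{k+2}$ has that order, and this holds if and only if the prior has a positive density of H\"older--Zygmund class $s$ near that value. We also characterize logarithmic rates. Posterior skewness of order $(\log n)^{-\alpha}$ forces the prior to be absolutely continuous exactly when $\alpha>1/2$. Examples show that neither the uniformity nor the condition on the mean and variance can be omitted.
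\end{abstract}

\section{Introduction}

An Edgeworth expansion describes the departure of a distribution from normality through its invariant cumulants $\kappa_3,\kappa_4,\ldots$, which are the cumulants of the standardized variable. For a sum of $n$ independent and identically distributed terms, the orders $\kappa_j=O(n^{-(j-2)/2})$ follow from additivity. They hold for lattice, singular and smooth distributions alike, and smoothness must be imposed separately through Cram\'er's condition.

A posterior distribution has no such additive structure. Kolassa and Kuffner (2017) studied its formal Edgeworth expansion, which is centered at the posterior mean, scaled by the posterior standard deviation, and built from the exact posterior cumulants. They identified the order of these cumulants as the main obstacle to validity. Assuming six continuous derivatives of the loglikelihood and the log prior density, they obtained the classical orders for $j=3,4,5$, each through its own cancellation among posterior moments. They also remarked that validity of the expansion reflects some regularity of the underlying specification.

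This remark invites a converse question. \emph{Exactly which priors give posterior cumulants of the classical orders, and exactly which priors make the expansion valid?} The question is particular to the formal expansion. The coefficients of Taylor and Laplace expansions, such as those of Johnson (1970) and Kass et al.\ (1990), contain derivatives of the prior density, so those expansions presuppose smoothness. Posterior cumulants are defined for discrete priors, singular priors and priors with nowhere differentiable densities. To our knowledge the question has not been considered before.

There are reasons to doubt that one cumulant could say much. It is a single nonlinear functional of the posterior, and it vanishes for many distributions which are far from normal. It also averages the prior against a nearly Gaussian likelihood, which suppresses fine oscillations. However, the same prior is used for every sample size and every data set, and this turns out to be enough.

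The contributions of this paper are as follows. All of them concern a scalar parameter. First, we prove that one cumulant $\kappa_{k+2}$ is of order $n^{-s/2}$, locally uniformly in the true parameter, if and only if the prior has a positive density in the H\"older--Zygmund class $\mathcal C^s$, for any $0<s\le k$. The same condition is necessary and sufficient for the expansion of order $k$ to have error $O(n^{-s/2})$, in either Kolmogorov or total variation distance (Theorem~\ref{thm:main}). We assume no Bernstein--von Mises theorem, only that the posterior mean and variance have their usual orders at one parameter value. In particular, the classical order for one cumulant implies the classical orders for all lower cumulants, together with validity of the expansion. Second, we characterize logarithmic rates, and find the exact rate of decay of a posterior cumulant beyond which the prior must have a density (Theorem~\ref{thm:log}). Finally, we exhibit a prior for which centering at the posterior mean achieves a rate that centering at the maximum likelihood estimate does not, and we give examples which show the limits of the theorems.

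\section{Background}

\subsection{Formal Edgeworth Expansions}
\label{sec:formal}

Fix an integer $k\ge1$. Let $A$ be a finite signed measure on $\R$ with positive total mass, positive variance, and finite norm
\[
\|A\|=\int(1+|x|)^{k+2}\,d|A| .
\]
Write $\beta_j(A)$ for the cumulants of $A/A(\R)$, and put $\kappa_j(A)=\beta_j/\beta_2^{j/2}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h_j$ be the Hermite polynomials.

Expand $\exp(\sum_{j\ge3}\kappa_ju^j/j!)$ in monomials in the $\kappa_j$. Give $\kappa_j$ the weight $j-2$, keep the monomials of total weight less than $k$, and replace $u^m$ by $h_m(y)\phi(y)$. For $k=1$ the result is $\phi(y)$, and for $k=3$ it is
\[
\phi(y)\{1+\kappa_3h_3(y)/6+\kappa_4h_4(y)/24+\kappa_3^2h_6(y)/72\}.
\]
Returning to the scale $x=\beta_1+\beta_2^{1/2}y$ gives a signed measure $e_k[A]$, the formal Edgeworth expansion of order $k$. Let $\Delta_k(A)$ be the supremum distance between the distribution functions of $A/A(\R)$ and $e_k[A]$. Let $\Delta_k^*(A)\ge\Delta_k(A)$ be the total variation norm of their difference.

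We need two elementary facts. First, $\kappa_j(A)$ and $e_k[A]$ are smooth functions of the moments of $A$. Hence $\kappa_3,\ldots,\kappa_{k+2}$, $\Delta_k$ and $\Delta_k^*$ are Lipschitz in $\|\cdot\|$ near any compact family of nondegenerate Gaussian measures. Second,
\begin{equation}\label{exact}
\Delta_k(A)=0\quad\Longrightarrow\quad\kappa_{k+2}(A)=0 .
\end{equation}
To see this, note that a discarded monomial with $p$ factors has degree at least $k+2p$ in $u$, so the only one of degree $k+2$ is $\kappa_{k+2}u^{k+2}/(k+2)!$. The integrals of $h_{k+2}(y)$ against $A/A(\R)$ and against $e_k[A]$ therefore differ by exactly $\kappa_{k+2}(A)$.

\subsection{Converse Results for Sampling and Posterior Distributions}

For sums of independent variables, necessary and sufficient conditions for a given accuracy of the Edgeworth expansion go back to Ibragimov (1967). They concern the moments and tails of the summands. The fourth moment theorem of Nualart and Peccati (2005) is a well-known case, in a different setting, of one cumulant deciding asymptotic normality.

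For posteriors, Ghosal et al.\ (1995) characterized convergence in terms of the limiting likelihood ratio process, with a well-behaved prior held fixed. Exact identities can determine the prior. Diaconis and Ylvisaker (1979) characterized conjugate priors by linearity of the posterior mean. Alghamdi and Calmon (2021) showed that, under Gaussian noise, the posterior mean is a polynomial in the observation only for Gaussian or degenerate priors. Behind their result is the theorem of Marcinkiewicz (1939): \emph{if a characteristic function is the exponential of a polynomial, then the polynomial has degree at most two}. Our Lemma~\ref{lem:rigid} is an asymptotic form of the same observation. Wu and Verd\'u (2011) related the leading order of the average posterior variance to the discrete, singular and absolutely continuous parts of the prior. None of these results deduces a degree of smoothness from a rate.

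We borrow three ideas from analysis. Limits of a measure under magnification are the tangent measures of Preiss (1987). The proof of Lemma~\ref{lem:rate}, by rescaling at a nearly worst point, is modeled on the proof of Schauder estimates by Simon (1997). The square summability threshold for absolute continuity of a measure which gives nearly equal mass to adjacent intervals is due to Carleson (1967). What is new in Theorem~\ref{thm:log} is the equivalence of that property with the decay of a posterior cumulant.

\subsection{H\"older--Zygmund Classes}
\label{sec:zygmund}

Let $s>0$ and let $p>s$ be an integer. A continuous function $g$ on a compact interval belongs to $\mathcal C^s$ if its $p$th differences with step $r$ are uniformly $O(r^s)$. We use the following classical facts (DeVore and Lorentz, 1993, Chapters 2 and 6). The class does not depend on $p$. Membership is equivalent to the existence, on every subinterval of length $r$, of a polynomial of degree less than $p$ within $O(r^s)$ of $g$. Also, $g\in\mathcal C^{s+1}$ if and only if $g$ has a derivative in $\mathcal C^s$.

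For noninteger $s$ this is the usual H\"older class. For integer $s$ it is strictly larger than the class of functions whose derivative of order $s-1$ is Lipschitz. For instance, $\mathcal C^1$ contains $\theta\log|\theta|$, and it contains nowhere differentiable functions.

\section{Main results}

Let $X_1,\ldots,X_n$ be independent with density $f(\cdot|\theta)$, where $\theta\in\Theta\subset\R$, and let $\ell_n$ be the loglikelihood. We write $t$ for the true parameter value and $\PP_t$ for the law of the data. Fix a compact interval $J\subset\Theta$ and an interior point $t_0$ of $J$. The following assumptions are in force throughout.
\begin{enumerate}
\item On $J$, the function $\log f(X|\theta)$ has continuous derivatives in $\theta$ of orders $1,\ldots,k+2$. They are bounded in absolute value by $\Gamma(X)$, where $\sup_{t\in J}\mathbb E_t\Gamma(X)^3<\infty$.
\item For $t\in J$, the score has mean zero and variance $I(t)=-\mathbb E_t\,\partial_t^2\log f(X|t)$, which is positive and continuous.
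\item For each $\delta>0$ there is $c>0$ such that $\PP_t\{\sup_{|\theta-t|>\delta}\ell_n(\theta)\le\ell_n(t)-cn\}\to1$, uniformly in $t\in J$.
\item The prior $\Pi$ is a probability measure on $\Theta$ with a finite absolute moment of order $k+2$.
\end{enumerate}
The first three hold, for example, in regular exponential families. The fourth places no restriction on the local behavior of the prior.

Let $\bar\theta_n$ and $\sigma_n^2$ be the posterior mean and variance. Let $\kappa_{j,n}$, $\Delta_{k,n}$ and $\Delta^*_{k,n}$ be the functionals of \S\ref{sec:formal} evaluated at the posterior, with the value $\infty$ when they are undefined. The statement that the first two cumulants have their usual orders is
\begin{equation}\label{scale}
n^{1/2}(\bar\theta_n-t_0)\ \text{ and }\ \log(n\sigma_n^2)\ \text{ are bounded in $\PP_{t_0}$-probability.}\tag{S}
\end{equation}
We use a strong and a weak notion of order near $t_0$. For statistics $Y_n$, write
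\begin{align*}
Y_n=O_u(a_n)&\quad\text{if}\quad\lim_{C\to\infty}\limsup_{n}\sup_{t\in U}\PP_t(|Y_n|>Ca_n)=0,\\
Y_n=O_+(a_n)&\quad\text{if}\quad\liminf_{n}\inf_{t\in U}\PP_t(|Y_n|\le Ca_n)>0\ \text{ for some }C,
\end{align*}
in each case for some neighborhood $U$ of $t_0$.

The proofs use local coordinates. Given $t$ near $t_0$ and a small $r>0$, take $n=\lceil r^{-2}\rceil$, and put
\[
x=(\theta-t)/r,\qquad\Lambda(x)=\ell_n(t+rx)-\ell_n(t),\qquad Z=\Lambda'(0).
\]
For constants $\delta,c,C,L>0$, let $G_L$ be the event on which
\begin{align*}
&|Z|\le L,\qquad|\Lambda''(0)+I(t)|\le Lr,\\
&-C\le\Lambda''(x)\le-c,\qquad|\Lambda^{(j)}(x)|\le Cr^{j-2}\quad(3\le j\le k+2)&&\text{for }|x|\le\delta/r,\\
&\Lambda(x)\le-cn&&\text{for }|x|>\delta/r .
\end{align*}
By the assumptions and Chebyshev's inequality, for each sufficiently small $\delta$ we can choose $c$ and $C$ so that $\PP_t(G_L)\to1$ as $r\to0$ and then $L\to\infty$, uniformly in $|t-t_0|\le\delta$. From now on $c$ and $C$ may change from line to line and may depend on $L$. With $g_z(x)=\exp(zx-Ix^2/2)$ and $I=I(t)$, Taylor's theorem gives, on $G_L$,
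\begin{equation}\label{lan}
|e^{\Lambda(x)}-g_Z(x)|\le Cre^{-cx^2},\qquad(1+|\Lambda'(x)|)e^{\Lambda(x)}\le Ce^{-cx^2}\qquad(|x|\le\delta/r).
\end{equation}

Let $M(t,r)=\Pi([t-r,t+r])$. When this is positive, define the magnified prior by $\mu_{t,r}(\cdot)=2\Pi(t+r\,\cdot)/M(t,r)$. The posterior of $x$ is proportional to $e^\Lambda\mu_{t,r}$. Suppose that, for some $q$,
\begin{equation}\label{growth}
\mu_{t,r}([-R,R])\le CR^q\qquad\text{for all }R\ge1 .
\end{equation}
Taking $R$ of order $1/r$ shows that $M(t,r)\ge cr^q$. Hence, on $G_L$,
\begin{equation}\label{tail}
\int_{|x|>R}(1+|x|)^{k+2}e^{\Lambda}\,d\mu_{t,r}\le Ce^{-cR^2}\qquad(1\le R\le\delta/r).
\end{equation}
Here \eqref{lan} controls the range $|x|\le\delta/r$, and by Assumption 4 the rest contributes at most $Cr^{-k-2-q}e^{-cn}$.

\subsection{The Order of Posterior Cumulants}

We begin with priors which are polynomials in $x$. The bound below must be of higher order than each coefficient of the polynomial, since this is what will allow us to linearize.

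\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial of degree at most $k+1$ with $1/2\le Q(0)\le2$ and $|Q^{(m)}(0)|\le\lambda^m$ for $1\le m\le k+1$. Let $B$ be the signed measure with density $e^{\Lambda}Q$ on $|x|\le\delta/r$, and zero elsewhere. If $r$ and $\lambda$ are small enough, then on $G_L$
\[
|\kappa_{k+2}(B)|+\Delta_k^*(B)\le C(r^k+\lambda^{k+2}).
\]
\end{lemma}

\begin{proof}
Put $\gamma=\max(r,\lambda^{(k+2)/k})$, so that $\lambda\le\gamma^{1/3}$. On $|x|\le\gamma^{-1/4}$ the product $\lambda|x|$ is small, so $Q\ge1/4$ and $(\log Q)^{(j)}=O(\lambda^j)$ there. For $3\le j\le k+2$ we have $\lambda^j\le\gamma^{jk/(k+2)}\le\gamma^{j-2}$. On this interval, therefore,
\[
\Lambda(x)+\log\frac{Q(x)}{Q(0)}=ax-\frac{vx^2}2+p_\gamma(x)+O(\gamma^k|x|^{k+2}),\qquad
p_\gamma(x)=\sum_{j=3}^{k+1}\gamma^{j-2}c_jx^j,
\]
where $a$, $\log v$ and the $c_j$ are bounded. Both $p_\gamma$ and the remainder are bounded on the interval.

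Now regard $a,v,c_j$ as parameters in a compact set and $\gamma$ as a free variable. Let $T_\gamma(x)$ be the Taylor polynomial of degree $k-1$ in $\gamma$ of $e^{p_\gamma(x)}$, and let $B_\gamma$ have density $e^{ax-vx^2/2}T_\gamma(x)$ on $\R$. Taylor's theorem inside the interval, and Gaussian tail bounds outside it, give $\|B/Q(0)-B_\gamma\|=O(\gamma^k)$. It thus suffices to prove the bound $O(\gamma^k)$ for $B_\gamma$.

Consider $\Psi(u)=\int\exp\{(u+a)x-vx^2/2+p_\gamma(x)\}\,dx$ as a formal power series in $\gamma$, and put $K=\log\Psi$. The coefficients of $K$ are polynomials in $u$. Integration by parts gives
\[
vK'(u)=u+a+\sum_{j=3}^{k+1}jc_j\gamma^{j-2}\,\Psi^{(j-1)}(u)/\Psi(u).
\]
We claim that the coefficient of $\gamma^p$ in $K'$ has degree at most $p+1$. This is clear for $p=0$. The ratio $\Psi^{(j-1)}/\Psi$ is a sum of products of at most $j-1$ derivatives of $K$. By induction, its coefficient of $\gamma^{p-j+2}$ has degree at most $(p-j+2)+(j-1)=p+1$, which proves the claim.

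The Laplace transform of $B_\gamma$ agrees with $\Psi$ through order $\gamma^{k-1}$. Hence $\beta_j(B_\gamma)=O(\gamma^{j-2})$ for $3\le j\le k+2$, which gives the bound on $\kappa_{k+2}$. Moreover, for fixed $u$, the normalized transform equals $\exp(\sum_{j=1}^{k+1}\beta_ju^j/j!)+O(\gamma^k)$. Discarding the monomials of weight at least $k$ changes this by $O(\gamma^k)$ and produces the transform of $e_k[B_\gamma]$.

The derivatives of $B_\gamma/B_\gamma(\R)-e_k[B_\gamma]$ in $\gamma$ at zero are polynomials times a Gaussian density. Those of order less than $k$ have zero Laplace transform, and so they vanish. The difference is a smooth $L^1$-valued function of $(\gamma,a,v,c_j)$, so Taylor's theorem bounds it by $C\gamma^k$, uniformly in the parameters.
\end{proof}

\begin{remark}
The degree count is a form of the familiar fact that only connected terms survive in the logarithm of a Laplace integral; see McCullagh (1987) and Katsevich and Katsevich (2026). We claim no novelty for the resulting cumulant orders under classical smoothness assumptions.
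\end{remark}

\subsection{Local flatness of the prior}

Let $\omega$ be positive and nondecreasing to the right of zero, with $\omega(0+)=0$ and with $\omega(r)/r^k$ nonincreasing. In this subsection and the next we suppose that
\begin{equation}\label{hyp}
\min(|\kappa_{k+2,n}|,\Delta_{k,n})=O_+\{\omega(n^{-1/2})\}.\tag{H}
\end{equation}
All centers $t$ lie in a compact neighborhood of $t_0$ on which \eqref{hyp} and the bounds above apply.

Given sequences $t_i\to t_*$ and $r_i\to0$, we select samples as follows. Write $I=I(t_*)$ in the definition of $g_z$. For suitable $L$, $C$ and $p_0>0$, the events
\[
H_i=G_L\cap\{\min(|\kappa_{k+2,n}|,\Delta_{k,n})\le C\omega(r_i)\}
\]
have $\PP_{t_i}$-probability at least $p_0$ for large $i$. Let $\mathcal Z_m$ be the closure of the set of values taken by $Z$ on the events $H_i$, $i\ge m$, and let $\mathcal Z=\bigcap_m\mathcal Z_m$. By Lyapunov's theorem $Z$ converges in law to $N(0,I)$. By the portmanteau theorem this law gives mass at least $p_0$ to each $\mathcal Z_m$. Thus \emph{$\mathcal Z$ has positive Lebesgue measure}. For each $z\in\mathcal Z$ there are samples in $H_i$, along a subsequence, for which $Z\to z$.

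For any samples in $G_L$ with $Z\to z$, the function $e^\Lambda$ and its derivative converge locally uniformly to $g_z$ and its derivative. Suppose that the measures $\mu_{t_i,r_i}$ satisfy \eqref{growth} with common constants. Then they have subsequential vague limits $\nu$, which we call tangent measures, and $\nu([-1,1])\ge2$. By \eqref{tail}, along such samples and subsequences,
\begin{equation}\label{conv}
e^\Lambda\mu_{t_i,r_i}\to g_z\nu\quad\text{weakly, and with all moments up to order }k+2 .
\end{equation}

\begin{lemma}\label{lem:rigid}
Under \eqref{hyp}, every tangent measure is either finite or equal to Lebesgue measure.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is not a point mass, so that each $g_z\nu$ has positive variance. For $z\in\mathcal Z$, \eqref{conv} shows that $\kappa_{k+2}(g_z\nu)=0$ or $\Delta_k(g_z\nu)=0$. By \eqref{exact}, the first equality holds in both cases.

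The cumulant of order $k+2$ of $g_z\nu$ is the derivative of that order of the real analytic function $z\mapsto\log\int g_z\,d\nu$. It vanishes on a set of positive measure, so this function is a polynomial. By analytic continuation and Marcinkiewicz's theorem, $g_0\nu$ is Gaussian. Hence $\nu$ has a density $\exp(b_0+b_1x+b_2x^2)$. The growth bound \eqref{growth} forces either $b_2<0$ or $b_1=b_2=0$. In the latter case the normalization gives $b_0=0$.
\end{proof}

The next lemma spreads the information in \eqref{scale} from one point to a neighborhood.

\begin{lemma}\label{lem:flat}
Under \eqref{scale} and \eqref{hyp}, there is a compact interval $U$, with $t_0$ in its interior, such that $\mu_{t,r}$ converges vaguely to Lebesgue measure as $r\to0$, uniformly in $t\in U$. The prior has no atoms in $U$, and \eqref{growth} holds with $q=2$ for all $t\in U$ and small $r$.
\end{lemma}

\begin{proof}
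We first work at $t_0$. By \eqref{scale} and Chebyshev's inequality there is $R$ such that, for all small $r$, the posterior mass of $|x|\le R$ is at least $1/2$ with probability at least $1/2$. For large $L$, some sample with this property lies in $G_L$, where $|\Lambda|\le C$ on $|x|\le2R$. It follows that $0<M(t_0,2Rr)\le2e^{2C}M(t_0,Rr)$ for all small $r$. Iterating, and using $M\le1$ at large radii, we obtain \eqref{growth} at $t_0$.

No tangent measure with $t_i=t_0$ is a point mass. Indeed, by \eqref{scale} there are samples in $G_L$ with $n\sigma_n^2\ge c$, and we may apply \eqref{conv} along a subsequence of them. No such tangent measure is finite either. For if $\mu_{t_0,r_i}\to\nu$ with $\nu$ finite, choose $R_i\to\infty$ so slowly that $R_ir_i\to0$ and $\mu_{t_0,r_i}([-R_i^2,R_i^2])\to\nu(\R)$. Then $\mu_{t_0,R_ir_i}$ converges to a point mass at zero, which was just excluded. By Lemma~\ref{lem:rigid}, $\mu_{t_0,r}$ converges to Lebesgue measure.

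Since $1.9/1.1>3/2$ and $2.1/0.9<3$, there is consequently a dyadic number $r_*$, meaning a power of $1/2$, such that
\begin{equation}\label{doubling}
M(t,r)>0,\qquad3/2\le M(t,2r)/M(t,r)\le3
\end{equation}
whenever $r\le r_*$ and $|t-t_0|\le r/10$. We claim that \eqref{doubling} holds for all dyadic $r\le r_*$ and all $t$ in a fixed neighborhood $U$ of $t_0$.

If not, it fails at points $t_i\to t_0$. Let $r_i\le r_*$ be the largest dyadic radius at which it fails for $t_i$. Then $r_i<10|t_i-t_0|\to0$. Using \eqref{doubling} at the larger radii,
\[
2(3/2)^p\le\mu_{t_i,2r_i}([-2^p,2^p])\le2\cdot3^p\qquad\text{whenever }2^pr_i\le r_* .
\]
Since $M(t_i,2r_*)\ge M(t_0,r_*)>0$, the upper bound gives \eqref{growth} with $q=2$. The lower bound shows that every tangent measure along $(t_i,2r_i)$ is infinite, and so it is Lebesgue measure by Lemma~\ref{lem:rigid}. But then $M(t_i,r_i)/M(t_i,2r_i)\to1/2$, contrary to the choice of $r_i$. This proves the claim.

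The same use of \eqref{doubling} now gives \eqref{growth} with $q=2$ on $U$, and shows that every tangent measure with centers in $U$ is infinite, hence Lebesgue measure. This is the asserted uniform convergence. The lower bound in \eqref{doubling} excludes atoms.
\end{proof}

\subsection{The rate of polynomial approximation of the prior}

Let $F$ be the prior distribution function, and put $F_{t,r}(x)=2\{F(t+rx)-F(t)\}/M(t,r)$. By Lemma~\ref{lem:flat}, $F_{t,r}(x)\to x$ as $r\to0$, uniformly for $t\in U$ and bounded $x$. Set $b=k+3/2$. For polynomials $P$ of degree at most $k+2$ define
\[
N(P)=\max_{1\le m\le k+1}|P^{(m+1)}(0)|^{b/m},\qquad
\mathcal E(t,r)=\inf_P\Big\{\sup_{|x|\le1}|F_{t,r}(x)-P(x)|+N(P)\Big\}.
\]
The choice $P=0$ shows that $\mathcal E\le2$. The choice $P(x)=x$ shows that $\mathcal E(t,r)\to0$ uniformly on $U$.

The penalty $N$ deals with the nonlinearity of the cumulant. Because $b<k+2$, Lemma~\ref{lem:poly} makes the effect of $P$ on the cumulant negligible in comparison with $N(P)$. Because $b>k+1$, perturbing $P$ by a polynomial of size $\epsilon$ has an effect $o(\epsilon)$ on a penalty of size $\epsilon$.

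\begin{lemma}\label{lem:rate}
Under \eqref{scale} and \eqref{hyp}, $\mathcal E(t,r)=O\{\omega(r)\}$ uniformly for $t$ near $t_0$.
\end{lemma}

\begin{proof}
Shrink $U$ so that its length is less than $\delta$ and lies in the range where $\omega$ has the stated properties. Let $d(t)$ be the distance from $t\in U$ to the endpoints of $U$. For $\zeta>0$ put
\[
w_\zeta(t,r)=\omega(r)+\{r/d(t)\}^k+\zeta,\qquad
S_\zeta=\sup_{t\in U,\ 0<r\le d(t)}\frac{\mathcal E(t,r)}{w_\zeta(t,r)}\le\frac2\zeta .
\]
As $r^k=O\{\omega(r)\}$, it is enough to show that $S_\zeta$ stays bounded as $\zeta\to0$.

Suppose that $S_{\zeta_i}\to\infty$. Choose $(t_i,r_i)$ at which the ratio is at least $S_{\zeta_i}/2$, and pass to a subsequence with $t_i\to t_*$. Write $\epsilon_i=\mathcal E(t_i,r_i)>0$ and $R_i=d(t_i)/(2r_i)$. Then $w_{\zeta_i}(t_i,r_i)=o(\epsilon_i)$, so
\begin{equation}\label{small}
\omega(r_i)+r_i^k+R_i^{-k}=o(\epsilon_i),\qquad r_i\to0,\qquad R_i\to\infty,\qquad\epsilon_i\to0 .
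\end{equation}
If $|\xi|\le R_i$ and $0<\rho\le R_i$, then $d(t_i+r_i\xi)\ge d(t_i)/2\ge\rho r_i$. The choice of $(t_i,r_i)$ therefore gives
\begin{equation}\label{allscales}
\mathcal E(t_i+r_i\xi,\rho r_i)\le2^{k+1}\max(1,\rho)^k\epsilon_i .
\end{equation}
Write $F_i=F_{t_i,r_i}$ and $M_i(\xi,\rho)=M(t_i+r_i\xi,\rho r_i)/M(t_i,r_i)$. By definition,
\begin{equation}\label{rescale}
F_i(\xi+\rho x)-F_i(\xi)=M_i(\xi,\rho)\,F_{t_i+r_i\xi,\,\rho r_i}(x).
\end{equation}
By Lemma~\ref{lem:flat}, $M_i(\xi,\rho)\to\rho$ for fixed $\xi$ and $\rho$, and $M_i(0,\rho)\le C\rho^2$ for $\rho\ge1$. Choose $P_i$ with $\sup_{|x|\le1}|F_i-P_i|+N(P_i)\le2\epsilon_i$, and put
\[
V_i=(F_i-P_i)/\epsilon_i .
\]
We reach a contradiction in four steps.

\emph{Step 1: a subsequence of $V_i$ converges locally uniformly.} Let $1\le\rho\le R_i$. By \eqref{allscales} and \eqref{rescale}, $F_i$ is within $C\rho^{k+2}\epsilon_i$ of a polynomial of degree at most $k+2$ on $[-\rho,\rho]$. That polynomial differs from $P_i$ by at most $C\rho^{k+2}\epsilon_i$ on $[-1,1]$, and hence by at most $C\rho^{2k+4}\epsilon_i$ on $[-\rho,\rho]$. Thus
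\begin{equation}\label{Vgrowth}
|V_i(x)|\le C(1+|x|)^{2k+4}\qquad(|x|\le R_i).
\end{equation}
Next, divide a fixed compact interval into pieces of length $2\rho\le2$. By \eqref{allscales} and \eqref{rescale}, for all large $i$ the function $V_i$ is within $C\rho$ of a polynomial of degree at most $k+2$ on each piece, with $C$ independent of $\rho$. So the bounded sequence $V_i$ eventually lies within $C\rho$ of a fixed finite-dimensional space. Since $\rho$ can be arbitrarily small, the sequence is totally bounded in the supremum norm. We pass to a subsequence along which $V_i\to V$ locally uniformly. The limit is continuous and has polynomial growth.

\emph{Step 2: $N(P_i)=o(\epsilon_i)$.} Fix $\rho>1$. By \eqref{allscales}, there is a polynomial $\tilde P_i$ for which the expression defining $\mathcal E(t_i,\rho r_i)$ is at most $2^{k+2}\rho^k\epsilon_i$. By \eqref{rescale}, $P_i(x)-M_i(0,\rho)\tilde P_i(x/\rho)=O(\epsilon_i)$ on $[-1,1]$. Hence, for $1\le m\le k+1$,
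\[
|P_i^{(m+1)}(0)|\le\{1+o(1)\}\rho^{-m}(2^{k+2}\rho^k\epsilon_i)^{m/b}+O(\epsilon_i).
\]
Since $m<b$, the last term is $o(\epsilon_i^{m/b})$. It follows that $\limsup_iN(P_i)/\epsilon_i\le2^{k+2}\rho^{k-b}$. Now let $\rho\to\infty$.

\emph{Step 3: $V$ is a polynomial of degree at most $k+2$.} Form the set $\mathcal Z$ for the present sequence. Fix $z\in\mathcal Z$ and the corresponding samples. Let $A_i=e^\Lambda\mu_{t_i,r_i}$, and let $B_i$ be the measure of Lemma~\ref{lem:poly} with $Q=P_i'$. Since $P_i(x)\to x$, we have $Q(0)\to1$, and both $A_i$ and $B_i$ converge, with their moments, to the Gaussian measure $g_z\,dx$. Apply Lemma~\ref{lem:poly} with $\lambda=(2\epsilon_i)^{1/b}$, for which $\lambda^{k+2}=o(\epsilon_i)$. Together with \eqref{small} and the definition of $H_i$, it gives
\begin{equation}\label{both}
|\kappa_{k+2}(B_i)|+\Delta_k(B_i)=o(\epsilon_i),\qquad
\min\{|\kappa_{k+2}(A_i)|,\Delta_k(A_i)\}=o(\epsilon_i).
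\end{equation}

Outside $[-R_i,R_i]$, both measures have norm $O(e^{-cR_i^2})=o(\epsilon_i)$, by \eqref{lan}, \eqref{tail} and \eqref{small}. Inside it, $A_i-B_i=\epsilon_ie^\Lambda\,dV_i$. Let $\psi$ be a polynomial of degree at most $k+2$, or the indicator of a half-line. Integrate by parts, and use \eqref{lan} and \eqref{Vgrowth} for dominated convergence. This gives
\begin{equation}\label{direction}
\frac{\int\psi\,d(A_i-B_i)}{\epsilon_i\int g_z\,dx}\longrightarrow D(\psi):=\frac{\int\psi g_z\,dV}{\int g_z\,dx},
\end{equation}
where integrals against $dV$ are defined by parts.

Put $y=I^{1/2}(x-z/I)$, so that $g_z$ is proportional to $\phi(y)$. Perturbing the standard normal law of $y$ by $\epsilon D$ changes the logarithm of its Laplace transform, to first order and as a power series in $u$, by
\[
\epsilon D(e^{uy-u^2/2})=\epsilon\sum_jD_ju^j/j!,\qquad D_j=D\{h_j(y)\}.
\]
So the differentials of the mean and variance of $y$ in the direction $D$ are $D_1$ and $D_2$, and that of $\kappa_j$ is $D_j$ for $j\ge3$. By \eqref{both}, one of the following two cases holds along a further subsequence.

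In the first case, $\kappa_{k+2}(A_i)-\kappa_{k+2}(B_i)=o(\epsilon_i)$. The functional $\kappa_{k+2}$ is continuously differentiable in the moments, so \eqref{direction} gives $D_{k+2}=0$.

In the second case, $\Delta_k(A_i)+\Delta_k(B_i)=o(\epsilon_i)$. For fixed $x$, the error of the Edgeworth distribution function at $x$ is continuously differentiable in the moments and in the mass of $(-\infty,x]$. Its differential in the direction $D$ must therefore vanish. Products of invariant cumulants have zero differential at a Gaussian measure, so
\[
D(1_{(-\infty,x]})=D_0\Phi(y)-\phi(y)\sum_{j=1}^{k+1}D_jh_{j-1}(y)/j!\qquad\text{for all }x .
\]
Differentiating in the sense of distributions, and dividing by $I^{1/2}\phi(y)$, gives $V'=\sum_{j=0}^{k+1}D_jh_j(y)/j!$. Then $V$ is a polynomial of degree at most $k+2$, as required.

It remains to treat the possibility that the first case holds for every $z\in\mathcal Z$. Up to a nonzero constant factor, $D_{k+2}$ is the value at $z/I$ of the derivative of order $k+3$ of the convolution $V*g_0$. This derivative is real analytic and vanishes on a set of positive measure, so it vanishes identically. The Fourier transform of $g_0$ has no zeros, and hence the tempered distribution $V^{(k+3)}$ is zero.

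\emph{Step 4: the contradiction.} By Step 3, $P_i+\epsilon_iV$ is admissible in the definition of $\mathcal E(t_i,r_i)$. Its distance from $F_i$ on $[-1,1]$ is $o(\epsilon_i)$ by Step 1. By Step 2,
\[
N(P_i+\epsilon_iV)\le C\{N(P_i)+\epsilon_i^{b/(k+1)}\}=o(\epsilon_i).
\]
Thus $\epsilon_i=o(\epsilon_i)$, which is impossible.
\end{proof}

\subsection{Necessary and sufficient conditions for validity}

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 hold, and let $0<s\le k$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] On some neighborhood of $t_0$, the prior has a positive density of class $\mathcal C^s$.
\item[(b)] Condition \eqref{scale} holds, and $\kappa_{k+2,n}=O_+(n^{-s/2})$.
\item[(c)] Condition \eqref{scale} holds, and $\Delta_{k,n}=O_+(n^{-s/2})$.
\item[(d)] Condition \eqref{scale} holds, $\Delta^*_{k,n}=O_u(n^{-s/2})$, and $\kappa_{j,n}=O_u(n^{-\min(j-2,s)/2})$ for $3\le j\le k+2$.
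\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (d) implies (b) and (c).

Assume (b) or (c). Lemma~\ref{lem:rate} with $\omega(r)=r^s$ gives $\mathcal E(t,r)=O(r^s)$ near $t_0$. A nearly optimal polynomial has coefficients $O(r^{s/b})$ in degrees two and higher. Since $F_{t,r}(0)=0$ and $F_{t,r}(1)-F_{t,r}(-1)=2$, it follows that $F_{t,r}(x)=x+O(r^{s/b})$ on $[-1,1]$. Hence
\[
\frac{M(t,\rho r)}{2\rho r}=\frac{M(t,r)}{2r}\{1+O(r^{s/b})\}\qquad(1/2\le\rho\le1).
\]
These errors are summable over dyadic $r$. So the positive continuous functions $M(\cdot,r)/(2r)$ converge uniformly near $t_0$ to a positive continuous function $\pi$. They are the densities of convolutions of $\Pi$ with uniform laws shrinking to zero, so $\pi$ is the density of $\Pi$ near $t_0$. As $M(t,r)=O(r)$, the bound on $\mathcal E$ now says that $F$ is within $O(r^{s+1})$ of a polynomial of degree at most $k+2$ on $[t-r,t+r]$. By \S\ref{sec:zygmund}, $F\in\mathcal C^{s+1}$ and $\pi\in\mathcal C^s$. This is (a).

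Assume (a), with density $\pi$, and choose $\delta$ so that (a) holds on $[t_0-2\delta,t_0+2\delta]$. For $|t-t_0|\le\delta$ and $r\le\delta$, take polynomials $\pi_r$ of degree at most $k+1$ with $|\pi-\pi_r|\le Cr^s$ on $[t-r,t+r]$. Equivalence of norms on polynomials gives $|\pi_r^{(m)}(t)-\pi_{2r}^{(m)}(t)|\le Cr^{s-m}$. Summing over dyadic multiples of $r$, we find for small $r$ that
\[
r^m|\pi_r^{(m)}(t)|\le Cr^{\min(m,s)}\log(1/r)\qquad(1\le m\le k+1).
\]
For these $m$ we have $\min(m,s)>ms/(k+2)$. Hence $Q(x)=\pi_r(t+rx)/\pi(t)$ satisfies the conditions of Lemma~\ref{lem:poly} with $\lambda=r^{s/(k+2)}$. Comparing $\pi_r$ with $\pi_{\rho r}$, as in the derivation of \eqref{Vgrowth}, gives
\[
|\pi(t+rx)/\pi(t)-Q(x)|\le Cr^s(1+|x|)^{s+k+1}\qquad(|x|\le\delta/r).
\]
Let $A=e^\Lambda\,\Pi(t+r\,\cdot)/\{r\pi(t)\}$, which is proportional to the posterior of $x$. On $G_L$, the last display, \eqref{lan} and Assumption 4 give $\|A-B\|=O(r^s)$ and $\|A-g_Z\,dx\|\to0$. The second bound implies \eqref{scale}. The first, with Lemma~\ref{lem:poly}, gives $|\kappa_{k+2,n}|+\Delta^*_{k,n}=O(r^s)$ on $G_L$, uniformly in $t$. For the lower cumulants, apply this conclusion with $j-2$ in place of $k$ and $\min(j-2,s)$ in place of $s$. This proves (d).
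\end{proof}

\begin{remark}
The case $s=k$ is validity in the classical sense. For $k=1$ it says that, given \eqref{scale}, the posterior skewness is of order $n^{-1/2}$ exactly when the prior has a positive density whose second differences with step $r$ are $O(r)$. For $s<k$ the theorem shows that further terms cannot compensate for a rough prior, even though they use the exact posterior cumulants.
\end{remark}

\begin{remark}
If the prior has a bounded density on all of $\Theta$, then the estimates of densities in Lemma~\ref{lem:poly} and in the last part of the proof also hold in the supremum norm. Condition (a) then gives an error $O_u(n^{-s/2})$ for the density of $(\theta-\bar\theta_n)/\sigma_n$, uniformly in its argument. This is the form of approximation considered by Kolassa and Kuffner (2017).
\end{remark}

Without any uniformity in the true value, the converse still holds off a nowhere dense set.

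\begin{corollary}
Let $0<s\le k$. Suppose that, for each interior point $t$ of $J$, condition \eqref{scale} holds at $t$ and $n^{s/2}\kappa_{k+2,n}$ is bounded in $\PP_t$-probability. Then on a dense open subset of $J$ the prior has a positive density which is locally of class $\mathcal C^s$. The same is true with $\Delta_{k,n}$ in place of $\kappa_{k+2,n}$.
\end{corollary}

\begin{proof}
Let $J_m$ be the set of $t\in J$ such that $\PP_t(n^{s/2}|\kappa_{k+2,n}|\le m)\ge1/2$ for all $n\ge m$. These events do not depend on $t$, so $J_m$ is closed by Scheff\'e's lemma. The sets $J_m$ cover the interior of $J$. By Baire's theorem the union of their interiors is dense, and statement (b) holds at each point of this union. The argument for $\Delta_{k,n}$ is identical.
\end{proof}

\subsection{Logarithmic rates and absolute continuity}

By Theorem~\ref{thm:main}, any polynomial rate forces the prior to have a density, and gives the same rate in Kolmogorov and total variation distance. At logarithmic rates the two distances separate.

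\begin{theorem}\label{thm:log}
Suppose that Assumptions 1--4 hold, and let $\alpha>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Intervals near $t_0$ have positive prior mass and, as $r\to0$, uniformly for $t$ near $t_0$,
\[
\Pi((t,t+r])/\Pi((t-r,t])=1+O\{(\log1/r)^{-\alpha}\}.
\]
\item[(b)] Condition \eqref{scale} holds, and $\kappa_{k+2,n}=O_+\{(\log n)^{-\alpha}\}$.
\item[(c)] Condition \eqref{scale} holds, and $\Delta_{k,n}=O_+\{(\log n)^{-\alpha}\}$.
\item[(d)] Condition \eqref{scale} holds, and $\Delta_{k,n},\kappa_{3,n},\ldots,\kappa_{k+2,n}$ are all $O_u\{(\log n)^{-\alpha}\}$.
\end{enumerate}
If they hold with $\alpha>1/2$, then the prior is absolutely continuous near $t_0$, and $\Delta^*_{k,n}=O_u\{(\log n)^{1/2-\alpha}\}$.
\end{theorem}

\begin{proof}
Put $\omega(r)=(\log1/r)^{-\alpha}$. Clearly (d) implies (b) and (c).

Assume (b) or (c). By Lemma~\ref{lem:rate}, there are polynomials $P_r$ of degree at most $k+2$ within $O\{\omega(r)\}$ of $F_{t,r}$ on $[-1,1]$. Let $a(r)$ be the largest absolute value of a coefficient of $P_r$ of degree at least two. We have $F_{t,r}(x)=F_{t,2r}(x/2)M(t,2r)/M(t,r)$, and the ratio of masses tends uniformly to $2$. Hence, for small $r$,
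\[
a(r)\le\tfrac23a(2r)+C\omega(r).
\]
Since $a$ is bounded and $\omega(2r)/\omega(r)\to1$, iteration gives $a(r)=O\{\omega(r)\}$. Thus $F_{t,r}(x)=x+O\{\omega(r)\}$ on $[-1,1]$, which implies (a).

Assume (a), and take $\delta$ small. Each half of an interval of length at most $r$ near $t_0$ carries a fraction $1/2+O\{\omega(r)\}\le2/3$ of its mass. In particular there are no atoms near $t_0$. Also $M(t,2r)\le3M(t,r)$ for small $r$, so \eqref{growth} holds. Comparing consecutive intervals gives
\begin{equation}\label{cells}
|\mu_{t,r}((p,p+1])-1|\le C\omega(r)e^{|p|}\qquad\text{for integers }|p|\le1+\delta/r .
\end{equation}
Interpolate $F_{t,r}$ linearly between the dyadic points of level $l$ in $[p,p+1]$. Passing from level $l$ to level $l+1$ changes the interpolant by at most $C\omega(r)(2/3)^l\mu_{t,r}((p,p+1])$. Summing over $l$ and using \eqref{cells}, we obtain
\[
|F_{t,r}(x)-x|\le C\omega(r)e^{|x|}\qquad(|x|\le\delta/r).
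\]
Now integrate by parts, using \eqref{lan} and \eqref{tail}. On $G_L$, the distribution function and the moments up to order $k+2$ of $e^\Lambda\mu_{t,r}$ are within $O\{\omega(r)\}$ of those of $g_Z\,dx$. This proves (d). It also shows that the Edgeworth expansion is within $O\{\omega(r)\}$ of $N(Z/I,1/I)$ in total variation.

Finally, let $\alpha>1/2$. Normalize $\mu_{t,r}$ to a probability measure on $(p,p+1]$. Let $f_l$ be the density obtained by spreading its mass uniformly over each dyadic interval of level $l$. On the two halves of such an interval, $f_{l+1}=f_l(1\pm\eta)$ with $|\eta|\le C\omega(2^{-l}r)$. Therefore $\int f_{l+1}^2\le\{1+C\omega(2^{-l}r)^2\}\int f_l^2$, and
\[
\sup_l\int(f_l-1)^2\le C\sum_{l\ge0}\omega(2^{-l}r)^2\le C(\log1/r)^{1-2\alpha}.
\]
The martingale $f_l$ thus converges in $L^2$, and its limit is a density for the normalized measure. With \eqref{cells}, the variation of $\mu_{t,r}-dx$ on $(p,p+1]$ is at most $Ce^{|p|}(\log1/r)^{1/2-\alpha}$. Summing over $p$, with \eqref{lan} and \eqref{tail}, gives the bound on $\Delta^*_{k,n}$.
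\end{proof}

\begin{remark}
Both the threshold $1/2$ and the exponent $1/2-\alpha$ are best possible, in every model satisfying the assumptions. This is shown in \S\ref{sec:riesz}.
\end{remark}

\section{Relationship to Existing Posterior Expansions}

The earlier results known to us on the accuracy of posterior expansions give sufficient conditions on the prior. These include the expansions of Johnson (1970) and Weng (2010), the $O(n^{-1/2})$ normal approximation of Hipp and Michel (1976), and the skewed approximations of Durante et al.\ (2024). The recent approximations of arbitrary order by Katsevich and Katsevich (2026) and Ma and Yu (2026) allow the dimension to grow, which we do not. They assume Taylor expansions or bounded derivatives of the log density to the relevant order.

Theorem~\ref{thm:main} replaces sufficient conditions by the exact one. For the cumulants treated by Kolassa and Kuffner (2017), take $k=s=3$. Their six continuous derivatives of the log prior can be reduced to membership of $\mathcal C^3$, which does not require a third derivative to exist at any point. No further reduction is possible.

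The theorem also supports their argument that the posterior mean is the better center. Let $X_i\sim N(\theta,1)$, and take the prior density proportional to $\exp(\theta\log|\theta|)$ on $[-1,1]$. This density is positive and belongs to $\mathcal C^1$. By Theorem~\ref{thm:main} with $k=1$, the normal law with the posterior mean and variance has total variation error $O_u(n^{-1/2})$ near $t_0=0$.

On the other hand, take $t=0$ and $r=n^{-1/2}$. The posterior density of $x$ is proportional to
\[
\exp\{-(x-Z)^2/2+xr\log r+rx\log|x|\}\qquad(|x|\le1/r).
\]
For bounded $Z$, the posterior is therefore within $O(r)$ of $N(Z+r\log r,1)$ in total variation. The normal approximation centered at the maximum likelihood estimate is $N(Z,1)$, so its error is of exact order $n^{-1/2}\log n$. For this prior the choice of center changes the rate of approximation.

\section{Examples}

\subsection{Singular priors with vanishing posterior cumulants}
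\label{sec:riesz}

Let $a_l=l^{-\alpha}/2$. Let the prior be proportional to the restriction to $J$ of the Riesz product $\prod_{l\ge1}(1+a_l\cos4^l\theta)$, the weak limit of the partial products. Given $r$, choose $p$ with $4^{-p-1}<r\le4^{-p}$, so that $a_p\asymp(\log1/r)^{-\alpha}$.

The product of the first $p$ factors has logarithmic derivative $O(a_p4^p)$. It is therefore constant, up to a factor $1+O(a_p)$, on intervals of length $O(r)$. Let $\nu_p$ be the Riesz product of the remaining factors. For any interval $W$,
\[
\nu_p(W)-|W|=\sum_{l>p}a_l\int_W\cos4^l\theta\prod_{p<m<l}(1+a_m\cos4^m\theta)\,d\theta .
\]
The $l$th integrand is a trigonometric polynomial whose frequencies are at least $4^l/2$ and whose absolute coefficients sum to at most $(3/2)^{l-p}$. The right side is thus $O(a_p4^{-p})=O(a_pr)$, and statement (a) of Theorem~\ref{thm:log} holds.

Such a Riesz product is singular when $\sum a_l^2=\infty$ (Zygmund, 1959, Chapter V), that is, when $\alpha\le1/2$. The posterior is then singular for every sample, and $\Delta^*_{k,n}\ge1$. Nevertheless its invariant cumulants and its Kolmogorov distance from normality are $O_u\{(\log n)^{-\alpha}\}$.

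Now let $\alpha>1/2$, and put $v_p^2=\sum_{l>p}a_l^2\asymp p^{1-2\alpha}$. We compute norms as averages over a period of $\nu_p$, whose length is of order $r$. By Parseval's identity, $\nu_p$ has density $1+\sum_{l>p}a_l\cos4^l\theta$, up to an error $O(v_p^2)$ in $L^2$. The $L^1$ and $L^2$ norms of a lacunary series are comparable (Zygmund, 1959, Chapter V). So this density is at $L^1$ distance at least $cv_p$ from $1$.

On one period starting at $t$, and on $G_L$, the proof of Theorem~\ref{thm:log} shows that the ratio of the posterior density to the Edgeworth density is the density of $\nu_p$ times $1+O(a_p)$. The Edgeworth density of $x$ is bounded below there. As $a_p=o(v_p)$, we conclude that $\Delta^*_{k,n}\ge c(\log n)^{1/2-\alpha}$ on $G_L$ for large $n$.

\subsection{Cumulant orders at one true value do not imply validity}

Let $X_i\sim N(\theta,1)$ and $t=0$. Fix a small $\eta>0$, and take the positive continuous prior density proportional to $1+\frac12|\theta|^\eta\sin(|\theta|^{-\eta})$ on $[-1,1]$. With $\tau=n^{\eta/2}$, the posterior density of $x=n^{1/2}\theta$ is proportional to
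\[
\phi(x-Z)\{1+(2\tau)^{-1}|x|^\eta\sin(\tau|x|^{-\eta})\}\qquad(|x|\le n^{1/2}).
\]
Let $Z$ be bounded, so that the truncation has an exponentially small effect. On $x>0$, substitute $v=x^{-\eta}$. The oscillating term contributes $(2\tau)^{-1}\int_0^\infty w_m(v)\sin\tau v\,dv$ to the $m$th moment, where $w_m(v)=\eta^{-1}x^{m+1+2\eta}\phi(x-Z)$. The function $w_m$ and all its derivatives are integrable and vanish at $0$ and $\infty$. Repeated integration by parts shows that the contribution is smaller than every power of $1/n$, and the same holds on $x<0$. Thus every invariant cumulant is smaller than every power of $1/n$, and every Edgeworth expansion agrees with $N(Z,1)$ to that accuracy.

For the distribution function, however, integration by parts leaves a boundary term. For $1\le x\le2$, the posterior distribution function is
\[
\Phi(x-Z)+\frac{x^{1+2\eta}\phi(x-Z)}{2\eta\tau^2}\cos(\tau x^{-\eta})+O(\tau^{-3}).
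\]
Hence $\Delta_{k,n}\ge cn^{-\eta}$ for every $k$, although \eqref{scale} holds and all cumulants satisfy the classical bounds under $\PP_0$. Uniformity in the true value cannot be removed from Theorem~\ref{thm:main}. It plays the part that Cram\'er's condition plays for sums.

\subsection{The condition on the mean and variance}

Let $X_i\sim N(\theta,1)$ and $t_0=-1$, and take the prior density proportional to $e^{-1/\theta}$ on $(0,1)$. When the sample mean $\bar X$ is near $-1$, the log posterior density of $u=n^{1/2}\theta$ is
\[
-n^{1/2}(|\bar X|u+1/u)-u^2/2
\]
up to a constant. This function is concave and has its maximum near $u=1$. Near the maximum its curvature is of exact order $n^{1/2}$, and its higher derivatives are $O(n^{1/2})$. After centering at the maximum and rescaling, the proof of Lemma~\ref{lem:poly} applies with $\gamma=n^{-1/4}$, the tails being controlled by concavity. So $\kappa_{k+2,n}$ and $\Delta^*_{k,n}$ are $O_u(n^{-k/4})$, although the prior has no mass near $t_0$. Condition \eqref{scale} therefore cannot be deleted from statements (b) and (c) of either theorem.

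\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alghamdi, W. and Calmon, F. P. (2021). Measuring information from moments. arXiv:2109.00649.

Carleson, L. (1967). On mappings, conformal at the boundary. \emph{J. Analyse Math.} 19, 1--13.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 269--281.

Durante, D., Pozza, F. and Szabo, B. (2024). Skewed Bernstein--von Mises theorem and skew-modal approximations. \emph{Ann. Statist.} 52, 2714--2737.

Ghosal, S., Ghosh, J. K. and Samanta, T. (1995). On convergence of posterior distributions. \emph{Ann. Statist.} 23, 2145--2152.

Hipp, C. and Michel, R. (1976). On the Bernstein--v.\ Mises approximation of posterior distributions. \emph{Ann. Statist.} 4, 972--980.

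Ibragimov, I. A. (1967). On the Chebyshev--Cram\'er asymptotic expansions. \emph{Theory Probab. Appl.} 12, 455--469.

Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. \emph{Ann. Math. Statist.} 41, 851--864.

Kass, R. E., Tierney, L. and Kadane, J. B. (1990). The validity of posterior expansions based on Laplace's method. In \emph{Bayesian and Likelihood Methods in Statistics and Econometrics}. North-Holland.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Kolassa, J. E. and Kuffner, T. A. (2017). On the validity of the formal Edgeworth expansion for posterior densities. arXiv:1710.01871. (Our comparisons refer to this version. A later version appeared in \emph{Ann. Statist.} 48, 2020.)

Ma, Y. and Yu, W. (2026). A unified divergence analysis and a higher-order family for skew-symmetric posterior approximations. arXiv:2612.38360.

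Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.

McCullagh, P. (1987). \emph{Tensor Methods in Statistics}. Chapman and Hall.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.

Preiss, D. (1987). Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.} 125, 537--643.

Simon, L. (1997). Schauder estimates by scaling. \emph{Calc. Var. Partial Differential Equations} 5, 391--407.

Weng, R. C. (2010). A Bayesian Edgeworth expansion by Stein's identity. \emph{Bayesian Anal.} 5, 741--763.

Wu, Y. and Verd\'u, S. (2011). MMSE dimension. \emph{IEEE Trans. Inform. Theory} 57, 4857--4879.

Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed., Vol.\ I. Cambridge University Press.

\endgroup
\end{document}
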